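# SVRG meets Local Smoothness: Variance Reduction without a Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of variance reduction (VR) bound the curvature of the $n$ components of a finite sum either globally or in mean square. We ask what is possible when only the average curvature at each point is bounded, so that the curved components may change from one point to the next. We propose TrimSVRG, a variant of SVRG that keeps one gradient accumulator per example and uses it to sample and to trim. For convex components whose gradients are Lipschitz in mean, we prove that it reaches $\epsilon$-suboptimality with $\tilde O((n+\epsilon^{-2})\,\epsilon^{-2/5})$ gradient evaluations. If the average Hessian norm is bounded, the exponent $2/5$ improves to $1/3$. Both rates are optimal up to one logarithmic factor for $\epsilon\ge 1/\sqrt n$. For smaller $\epsilon$, we improve on accelerated gradient descent by a power of $n$. In contrast, if only the average function is convex, we prove that accelerated gradient descent is optimal.

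## 1 Introduction

Variance reduction (VR) methods (Johnson and Zhang, 2013; Defazio et al., 2014; Schmidt et al., 2017) minimize an average of $n$ functions in fewer passes over the data than full-batch methods. For convex, $L$-smooth components, accelerated VR reaches an $\epsilon$-error with $\tilde O(n+\sqrt{nL/\epsilon})$ gradient evaluations (Allen-Zhu, 2017), which is nearly optimal (Woodworth and Srebro, 2016). Accelerated gradient descent (AGD) uses $O(n\sqrt{L/\epsilon})$ evaluations (Nesterov, 2004).

This gain rests on a second-moment bound for the correction $\nabla f_i(x)-\nabla f_i(w)$, where $w$ is a snapshot point. Such a bound can be poor when the curvature is concentrated on a few examples. For a sharply smoothed hinge loss, only the examples near the margin are curved, and this set changes as the classifier moves. The average of the *local* smoothness constants can then be small everywhere, although every global constant is large.

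Dubois-Taine et al. (2021) give the failure of a constant step-size to follow the local smoothness as one motivation for AdaSVRG, which runs AdaGrad inside SVRG. They also remark that the components need not be convex. However, AdaSVRG accumulates squared gradient norms, and its guarantees depend on the largest global constant. Moreover, the variance bound in its analysis does use the convexity of each $f_i$: it fails for $f_{1,2}(x)=\pm x^2/2$. Batardière and Kwon (2023) note the same requirement for their own method.

These two remarks lead to our question. *Can VR exploit local smoothness when only the first moment of the correction is controlled, and does the convexity of the components matter?* We show that it can, and that convexity of the components is what makes this possible.

### 1.1 Background and Contributions

Let $D$ bound the diameter of the domain, and write $\kappa=LD^2/\epsilon$.

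**First-moment smoothness**: In Section 2 we introduce two conditions. Condition (M) says that the component gradients are $L$-Lipschitz in mean. The stronger condition (H) bounds the average Hessian norm by $L$ at each point.

Existing guarantees do not improve on AGD under either condition. Mean-square smoothness gives $\tilde O(n+n^{3/4}\sqrt\kappa)$ evaluations (Allen-Zhu, 2018; Zhou and Gu, 2019), but its constant can be $\sqrt n$ times ours. Importance sampling (Xiao and Zhang, 2014; Allen-Zhu, 2017; Wang and Zhang, 2022) and adaptive accelerated VR (Liu et al., 2022; Rodomanov et al., 2024) depend on constants that can be $n$ times ours. Zhao et al. (2023) learn the sampling distribution online, and their guarantees compare it with the fixed distribution defined by the global constants.

**Trimmed SVRG**: In Section 3 we propose TrimSVRG. Its multi-stage version uses $\tilde O(\kappa^{2/5})$ full passes under (M) and $\tilde O(\kappa^{1/3})$ under (H), with $O(\kappa^2)$ stochastic steps per pass (Theorem 1). For $\kappa\ge\sqrt n$, we obtain $\tilde O(n^{19/20}\sqrt\kappa)$ and $\tilde O(n^{11/12}\sqrt\kappa)$ evaluations respectively (Theorem 2).

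The closest result we know is that of Carmon et al. (2021), who reduce the number of passes needed to minimize the *maximum* of $n$ Lipschitz losses. Their sampling weights are stable within small balls, whereas the ideal weights in our setting need not be.

The parts of our method have precedents. Clarkson (1995) doubles the weights of violated constraints. Nazin et al. (2019) replace outlying gradients by a reference gradient. Kovalev et al. (2020) take full passes at random times. Our midpoint step is Krasnosel'skii–Mann averaging, as used in Lookahead (Zhang et al., 2019). The new ingredient is an analysis that charges the main trimming error to a single line segment.

**Lower bounds**: In Section 4 we prove that both exponents are optimal among randomized algorithms (Theorem 3). Without convex components, the exponent returns to $1/2$ (Proposition 1). For $\kappa\le\sqrt n$, the complexities are as follows.

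| Condition | Every $f_i$ convex | Only $f$ convex |
|---|---|---|
| (M) | $\tilde\Theta(n\kappa^{2/5})$ | $\Theta(n\kappa^{1/2})$ |
| (H) | $\tilde\Theta(n\kappa^{1/3})$ | $\Theta(n\kappa^{1/2})$ |

## 2 Problem setup

We minimize a convex function $f=\frac1n\sum_{i=1}^nf_i$, with $n\ge2$, over a compact convex set $X\subset\mathbb R^d$ of diameter at most $D$. Each $f_i$ is twice continuously differentiable on $\mathbb R^d$. Let $w^*$ be a minimizer, $f^*=f(w^*)$ and $\Delta(x)=f(x)-f^*$. We write $\Pi_X$ for the Euclidean projection, and $\bar a=\frac1n\sum_ia_i$ for numbers $a_1,\dots,a_n$.

We consider two conditions, each required at all points of $\mathbb R^d$:

$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|,\tag{M}$$

$$\frac1n\sum_{i=1}^n\|\nabla^2f_i(x)\|_{\rm op}\le L.\tag{H}$$

Condition (M) is equivalent to $\frac1n\sum_i\|\nabla^2f_i(x)u\|\le L\|u\|$ for all $x,u$. Thus (H) implies (M), and (M) implies that $f$ is $L$-smooth. To treat both at once, we set

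$$q=5/2\ \text{ under (M)},\qquad q=3\ \text{ under (H)}.$$

Condition (M) is what ideal importance sampling would need. If $i$ is sampled in proportion to $\|\nabla f_i(x)-\nabla f_i(w)\|$, the reweighted correction has second moment at most $L^2\|x-w\|^2$. However, computing this distribution costs a full pass at every step.

No fixed distribution can replace it. Take $d=1$, and let the $f_i''$ be non-negative bumps of height $nL$ with disjoint supports. Then (H) holds, each component has smoothness constant $nL$, and the mean-square constant is at least $\sqrt nL$ under every fixed distribution.

An algorithm accesses the problem through queries $(i,x)\in[n]\times X$, which return $f_i(x)$ and $\nabla f_i(x)$. It *solves* a class of problems if it outputs $\hat x\in X$ with $\mathbb E\Delta(\hat x)\le\epsilon$ on every instance, in every dimension. Its *cost* is the worst-case expected number of queries.

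Convexity of $f$ alone leaves no room for VR. We prove the following in Appendix F.

**Proposition 1.** *There are absolute constants $c,\kappa_0>0$ such that, for all $n\ge2$ and $\kappa\ge\kappa_0$, any algorithm that solves all problems with convex $f$ satisfying (H) has cost at least $cn\sqrt\kappa$.*

AGD matches this bound under either condition. In the next section, we therefore take each $f_i$ to be convex.

## 3 Trimmed SVRG

> **Algorithm 1: TrimSVRG**
>
> **Input**: $w_0\in X$ and positive integers $K,m$.
>
> Set $T=Km$, $r=D/\sqrt K$ and $\eta=1/(2LK\sqrt m)$.
>
> Initialize $x_1=w=w_0$, and $G_i=Lr$, $b_i=0$ for all $i$. Compute $\nabla f(w)$.
>
> **For** $t=1,\dots,T$, writing $v_{i,t}=\nabla f_i(x_t)-\nabla f_i(w)$:
>
> 1. Let $\tau_i=G_i+K^2Lr\,b_i/\bar b$, with $0/0=0$, and $p_i=\tau_i/(n\bar\tau)$.
> 2. Sample $i\sim p$ and set $g_t=\nabla f(w)+\dfrac{v_{i,t}}{np_i}\,\mathbf 1\{\|v_{i,t}\|\le\tau_i\}$.
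> 3. Set $y_t=\Pi_X(x_t-\eta g_t)$.
> 4. *Audit.* Independently with probability $1/m$, set $G_j\leftarrow G_j+\|v_{j,t}\|$ for all $j$.
> 5. If $\|y_t-w\|\le r$, set $x_{t+1}=y_t$. Otherwise take a *new snapshot*: set $w\leftarrow(w+y_t)/2$ and $x_{t+1}=w$, then compute $\nabla f(w)$ and all $b_j=\|\nabla f_j(w)-\nabla f_j(w_0)\|$.
>
> **Return** $\bar x=\frac1T\sum_{t=1}^Tx_t$.

> **Algorithm 2: Multi-stage TrimSVRG**
>
> **Input**: $x\in X$ and a target error $\epsilon$.
>
> Set $w^0=\Pi_X(x-\nabla f(x)/L)$ and $S=\lceil\log_2(22\kappa)\rceil$.
>
> **For** $s=1,\dots,S$: set $m_s=4^s$, $K_s=\lceil4\ln(3nm_s)\,2^{s/q}\rceil$ and $w^s=\text{Algorithm 1}(w^{s-1},K_s,m_s)$.
>
> **Return** $w^S$.

AdaSVRG uses one accumulator to set the step-size. TrimSVRG keeps an accumulator $G_i$ for every example and uses it to set a threshold $\tau_i$. Examples are sampled in proportion to their thresholds, and a correction that exceeds its threshold is discarded. An inner loop ends when the iterate leaves the ball of radius $r$ around the snapshot.

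We call each audit or snapshot a *pass*. A pass costs at most $2n$ gradient evaluations, and a stochastic step costs two. The thresholds change only after a pass, and the method stores $O(n+d)$ numbers.

We first analyze a single stage. The proof is in Appendix A.

**Lemma 1** (TrimSVRG with a single stage). *Assume (i) convexity of each $f_i$ and (ii) condition (M) or (H). Define $\ell=4\ln(3nm)$ and $\delta=LD^2/\sqrt m$. With (a) $m\ge4$ and (b) $K\ge\ell\,m^{1/(2q)}$, Algorithm 1 satisfies*

$$\mathbb E\Delta(\bar x)\le\tfrac15\Delta(w_0)+13\delta,$$

*and its expected number of passes is at most $K(26+\Delta(w_0)/\delta)$.*

Discarding a correction replaces $f_i$ by its tangent at the snapshot, which lies below $f_i$. The method therefore takes unbiased steps on a changing lower model of $f$. This model can be wrong by order $Lr^2=LD^2/K$ at every step, so adding up the errors would not even match AGD.

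The proof instead compares each model with the tangents at the final average $\bar x$. Because of the audits, each example is trimmed on only an $O(\ell/K)$ fraction of the steps. The main effect is that of evaluating $f_i$ at a point displaced from $\bar x$ by $O(\ell r/K)=\tilde O(DK^{-3/2})$. The cost of all these displacements is measured on the one segment $[w_0,\bar x]$, where local smoothness applies to all examples together. The term $b_i/\bar b$ in the threshold controls the remaining error.

Applying Lemma 1 across stages gives our main result, proved in Appendix B.

**Theorem 1** (Multi-stage TrimSVRG). *Under assumptions (i) and (ii) of Lemma 1, and for $\kappa\ge1$, Algorithm 2 satisfies $\mathbb E\Delta(w^S)\le\epsilon$. In expectation, it uses $O(\kappa^{1/q}\log(n\kappa))$ passes and*

$$O\big((n+\kappa^2)\,\kappa^{1/q}\log(n\kappa)\big)$$

*gradient evaluations. Here $1/q=2/5$ under (M) and $1/q=1/3$ under (H).*

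The passes dominate the cost when $\epsilon\ge LD^2/\sqrt n$. At the end of this range, the method uses $\tilde O(n^{6/5})$ evaluations under (M) and $\tilde O(n^{7/6})$ under (H), compared with $O(n^{5/4})$ for AGD. It does so without momentum.

For higher accuracy, we use Algorithm 2 inside the accelerated proximal point method, as in Catalyst (Lin et al., 2015). We prove the following in Appendix C.

**Theorem 2** (TrimSVRG at high accuracy). *Under the same assumptions, and for $\kappa\ge\sqrt n$, an expected error of $\epsilon$ can be reached at cost*

$$O\big(n^{\frac34+\frac1{2q}}\sqrt\kappa\,\log^3(n\kappa)\big).$$

*The power of $n$ is $19/20$ under (M) and $11/12$ under (H).*

Together with Proposition 1, this shows that the advantage of convex components persists as $\epsilon\to0$. Next, we show that the exponents in Theorem 1 cannot be lowered.

## 4 Optimality of the rates

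We prove the following in Appendix D.

**Theorem 3** (Lower bounds for convex components). *There are absolute constants $c,\kappa_0>0$ such that the following holds for all $n\ge2$ and $\kappa\ge\kappa_0$. Any algorithm that solves all problems with convex components satisfying (M) has cost at least $cn\kappa^{2/5}$. With (H) in place of (M), its cost is at least $cn\kappa^{1/3}$.*

Theorem 3 and Proposition 1 use the same objective, a chain of $k$ links of curvature $a$. Each link is hidden in a random component and takes order $n$ queries to find. Until the last link is found, the error is at least of order $aD^2/k^2$.

The three exponents come from the largest admissible value of $a$. With convex components it has order $L/k$ under (H), and $L/\sqrt k$ under (M). With non-convex components, we can arrange that only one hidden link is active at any point, which allows $a$ of order $L$.

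Hiding the links in this way is due to Carmon et al. (2021), building on Woodworth and Srebro (2016). The case (H) of Theorem 3 is a direct adaptation of their bound for the maximal loss. The switch used in Proposition 1 adapts the smooth progress indicator of Arjevani et al. (2023).

## 5 Discussion

A first-moment bound on the SVRG correction is enough to improve on full-batch methods, provided that the components are convex. We determined the size of this improvement for $\kappa\le\sqrt n$, up to one logarithmic factor.

For larger $\kappa$ our bounds do not match, and we do not claim that the powers of $n$ in Theorem 2 are optimal. TrimSVRG needs no per-example constants, but unlike AdaSVRG it does use $L$. Our results are theoretical, and we have not evaluated the method empirically.

## References

Allen-Zhu, Z. (2017). Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.

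Allen-Zhu, Z. (2018). Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.

Batardière, B. and Kwon, J. (2023). Finite-sum optimization: Adaptivity to smoothness and loopless variance reduction. arXiv:2307.12615.

Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2021). Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*.

Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*.

Defazio, A., Bach, F., and Lacoste-Julien, S. (2014). SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*.

Dubois-Taine, B., Vaswani, S., Babanezhad, R., Schmidt, M., and Lacoste-Julien, S. (2021). SVRG meets AdaGrad: Painless variance reduction. arXiv:2102.09645.

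Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

Kovalev, D., Horváth, S., and Richtárik, P. (2020). Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*.

Lin, H., Mairal, J., and Harchaoui, Z. (2015). A universal catalyst for first-order optimization. *NeurIPS*.

Liu, Z., Nguyen, T. D., Ene, A., and Nguyen, H. L. (2022). Adaptive accelerated (extra-)gradient methods with variance reduction. *ICML*.

Nazin, A., Nemirovsky, A., Tsybakov, A., and Juditsky, A. (2019). Algorithms of robust stochastic optimization based on mirror descent method. *Automation and Remote Control*.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Springer.

Rodomanov, A., Jiang, X., and Stich, S. (2024). Universality of AdaGrad stepsizes for stochastic optimization: Inexact oracle, acceleration and variance reduction. *NeurIPS*.

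Schmidt, M., Le Roux, N., and Bach, F. (2011). Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*.

Schmidt, M., Le Roux, N., and Bach, F. (2017). Minimizing finite sums with the stochastic average gradient. *Mathematical Programming*.

Wang, N. and Zhang, S. (2022). A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers. arXiv:2208.06524.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

Xiao, L. and Zhang, T. (2014). A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*.

Zhang, M., Lucas, J., Hinton, G., and Ba, J. (2019). Lookahead optimizer: $k$ steps forward, 1 step back. *NeurIPS*.

Zhao, B., Lyu, B., and Kolar, M. (2023). L-SVRG and L-Katyusha with adaptive sampling. *TMLR*.

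Zhou, D. and Gu, Q. (2019). Lower bounds for smooth nonconvex finite-sum optimization. *ICML*.

---

# Supplementary material

**Organization of the Appendix.** Appendices A–C prove the upper bounds, and Appendix D proves Theorem 3. Appendix E contains the three helper lemmas used in Appendix A. Appendix F proves Proposition 1.

## A Proof of Lemma 1

Let $w^{(t)}$ be the snapshot at the start of step $t$, and let $z_t=x_t-w^{(t)}$. We write $\tau_{i,t}$ and $b_{i,t}$ for the values at that time, and $\mathbb E_t$ for expectation given the past. Put $\Delta_0=\Delta(w_0)$, and let $N$ be the number of new snapshots. Step 5 and (M) ensure that

$$\|z_t\|\le r,\qquad\frac1n\sum_i\|v_{i,t}\|\le Lr.\tag{1}$$

The hypotheses give $\ell>7$, $K\ge8$, $T\ge32$ and

$$LD^2(\ell/K)^q\le\delta.\tag{2}$$

Define the trimmed set $W_t=\{i:\|v_{i,t}\|>\tau_{i,t}\}$ and the model

$$F_t(x)=\frac1n\sum_{i\notin W_t}f_i(x)+\frac1n\sum_{i\in W_t}\Big[f_i(w^{(t)})+\langle\nabla f_i(w^{(t)}),x-w^{(t)}\rangle\Big].$$

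Both are determined before the random choices of step $t$. The model is convex, $F_t\le f$, and $\mathbb E_tg_t=\nabla F_t(x_t)$. Hence

$$F_t(x_t)-f^*\le\mathbb E_t\langle g_t,x_t-w^*\rangle.\tag{3}$$

Set $R=\frac1T\sum_t(F_t(x_t)-f^*)$, which may be negative.

**Step 1: the second moment.** Since $np_i=\tau_{i,t}/\bar\tau_t$,

$$\mathbb E_t\|g_t-\nabla f(w^{(t)})\|^2=\frac{\bar\tau_t}n\sum_{i\notin W_t}\frac{\|v_{i,t}\|^2}{\tau_{i,t}}\le\bar\tau_tLr.$$

By (1), each audit adds at most $Lr$ to $\bar G$. The expected number of audits is $K$, so $\mathbb E\bar\tau_t\le(1+K+K^2)Lr\le3K^2Lr$. Therefore

$$\mathbb E\|g_t-\nabla f(w^*)\|^2\le2L^2D^2+6K^2L^2r^2\le8KL^2D^2.\tag{4}$$

**Step 2: progress on the models.** Define

$$V(x)=\frac{\|x-w^*\|^2}{2\eta}+\langle\nabla f(w^*),x-w^*\rangle,$$

which is non-negative on $X$. The projection inequality and Young's inequality give

$$\langle g_t,y_t-w^*\rangle\le\frac{\|x_t-w^*\|^2-\|y_t-w^*\|^2-\|x_t-y_t\|^2}{2\eta},$$

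$$\langle g_t,x_t-y_t\rangle\le\langle\nabla f(w^*),x_t-y_t\rangle+\frac\eta2\|g_t-\nabla f(w^*)\|^2+\frac{\|x_t-y_t\|^2}{2\eta}.$$

Adding them, $\langle g_t,x_t-w^*\rangle\le V(x_t)-V(y_t)+\frac\eta2\|g_t-\nabla f(w^*)\|^2$.

Let $U_t=V(x_t)+V(w^{(t)})$. Since

$$2V\Big(\frac{w+y}2\Big)=V(w)+V(y)-\frac{\|y-w\|^2}{4\eta},$$

both branches of step 5 satisfy

$$\langle g_t,x_t-w^*\rangle+\frac{r^2}{4\eta}\mathbf 1\{\text{new snapshot at }t\}\le U_t-U_{t+1}+\frac\eta2\|g_t-\nabla f(w^*)\|^2.$$

By convexity, $U_1\le D^2/\eta+2\Delta_0$. We average over $t$ and use (3), (4) and the values of $r,\eta,T$ to get

$$\mathbb ER+\frac\delta{2K}\mathbb EN\le2\delta+\frac{2\Delta_0}T+2\delta\le4\delta+\frac{\Delta_0}{16}.\tag{5}$$

**Step 3: from the models to $f$.** Let $a_i(x)=f_i(\bar x)+\langle\nabla f_i(\bar x),x-\bar x\rangle$. These functions are affine, so $f(\bar x)=\frac1{nT}\sum_{i,t}a_i(x_t)$.

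For $i\notin W_t$, we use $a_i(x_t)\le f_i(x_t)$. For $i\in W_t$, we use

$$a_i(x_t)=a_i(w^{(t)})+\langle\nabla f_i(\bar x),z_t\rangle\le f_i(w^{(t)})+\langle\nabla f_i(\bar x),z_t\rangle.$$

Comparing with $F_t(x_t)$ yields

$$\Delta(\bar x)\le R+\frac1{nT}\sum_t\sum_{i\in W_t}\langle\nabla f_i(\bar x)-\nabla f_i(w^{(t)}),z_t\rangle.$$

We add and subtract $\nabla f_i(w_0)$, and define $e_i=\frac1T\sum_{t:\,i\in W_t}z_t$. On every sample path,

$$\Delta(\bar x)\le R+\mathcal E_1+\mathcal E_2,\tag{6}$$

where

$$\mathcal E_1=\frac1n\sum_i\langle\nabla f_i(\bar x)-\nabla f_i(w_0),e_i\rangle,\qquad\mathcal E_2=\frac r{nT}\sum_t\sum_{i\in W_t}b_{i,t}.$$

**Step 4: bounding $\mathcal E_1$.** Let $\omega=\frac1T\max_i|\{t:i\in W_t\}|$. By Lemma 3,

$$\frac1n\sum_ie_i^\top\nabla^2f_i(u)e_i\le Q:=\sqrt3\,Lr^2\omega^{q-1}\quad\text{for all }u.$$

Lemma 2 then gives

$$\mathcal E_1\le\sqrt{\ell Q\,(\Delta(\bar x)+\Delta_0+\delta)}\le\frac{\Delta(\bar x)+\Delta_0+\delta}{16}+4\ell Q.$$

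Both lemmas are deterministic, so the dependence between $\bar x$ and the $e_i$ causes no difficulty.

By Lemma 4 and Jensen's inequality, $\mathbb E\omega^{q-1}\le(\ell/K)^{q-1}$. With (2), this gives $\ell\,\mathbb EQ\le\sqrt3\,\delta$. Since $4\sqrt3+1/16<7$,

$$\mathbb E\mathcal E_1\le\frac{\mathbb E\Delta(\bar x)+\Delta_0}{16}+7\delta.\tag{7}$$

**Step 5: bounding $\mathcal E_2$.** If $i\in W_t$, the definition of the threshold gives $b_{i,t}\le\bar b_t\|v_{i,t}\|/(K^2Lr)$. By (1),

$$\mathcal E_2\le\frac1{K^2T}\sum_tr\,\bar b_t.$$

Under (M), we have $\bar b_t\le LD$, so $\mathcal E_2\le LD^2K^{-5/2}\le\delta$.

Under (H), we apply Lemma 2 to the pair $x_t,w_0$, with $Q=L$ and unit vectors along the gradient differences. Together with (1), this gives

$$r\bar b_t\le Lr^2+\sqrt{\ell Lr^2(\Delta(x_t)+\Delta_0+\delta)}\le\Big(1+\frac\ell2\Big)Lr^2+\frac{\Delta(x_t)+\Delta_0+\delta}2.$$

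The model $F_t$ lies above the tangent of $f$ at $w^{(t)}$. Hence $f(x_t)\le F_t(x_t)+Lr^2/2$, and $\frac1T\sum_t\Delta(x_t)\le R+Lr^2/2$. It follows that

$$\mathbb E\mathcal E_2\le\frac{\ell LD^2}{K^3}+\frac{\mathbb ER+\Delta_0+\delta}{2K^2}\le\frac\delta{49}+\frac{5\delta+\frac{17}{16}\Delta_0}{128},$$

where we used (2) and (5). In both cases,

$$\mathbb E\mathcal E_2\le\delta+\Delta_0/16.\tag{8}$$

**Step 6: conclusion.** Combining (5)–(8),

$$\frac{15}{16}\mathbb E\Delta(\bar x)+\frac\delta{2K}\mathbb EN\le12\delta+\frac3{16}\Delta_0.$$

Both terms on the left are non-negative. Thus $\mathbb E\Delta(\bar x)\le\Delta_0/5+13\delta$ and $\mathbb EN\le K(24+\Delta_0/\delta)$. Adding the initial pass and the $K$ expected audits proves the lemma. ∎

## B Proof of Theorem 1

We use the standard bound for a projected gradient step on a convex $L$-smooth function:

$$f\big(\Pi_X(x-\nabla f(x)/L)\big)\le f(u)+\tfrac L2\|x-u\|^2\quad\text{for all }x,u\in X.\tag{9}$$

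Let $\delta_s=2^{-s}LD^2$. We claim that $\mathbb E\Delta(w^s)\le22\delta_s$. For $s=0$ this follows from (9). If it holds for $s-1$, then Lemma 1, applied conditionally on $w^{s-1}$, gives

$$\mathbb E\Delta(w^s)\le\Big(\frac{44}5+13\Big)\delta_s\le22\delta_s.$$

The choice of $S$ now gives $\mathbb E\Delta(w^S)\le\epsilon$.

Stage $s$ makes $K_sm_s$ stochastic steps and, in expectation, at most $(26+44)K_s$ passes. We have $2^S\le44\kappa$ and $K_s=O(2^{s/q}\log(n\kappa))$. Summing the geometric series gives both stated bounds. ∎

## C Proof of Theorem 2

Set $\lambda=L/\sqrt n$. For $y\in\mathbb R^d$, let $P_y(x)=f(x)+\frac\lambda2\|x-y\|^2$, with minimizer $\hat x$ over $X$. Its components $f_i+\frac\lambda2\|\cdot-y\|^2$ are convex and satisfy the assumed condition with constant $2L$.

Suppose that $x_c\in X$ and $\|x_c-\hat x\|\le\varrho$. Run Algorithm 2 for $P_y$ on $\{x\in X:\|x-x_c\|\le\varrho\}$, with target error $\lambda\varrho^2/288$. This problem has parameter $\kappa'=O(\sqrt n)$, so the expected cost is $O(n^{1+1/(2q)}\log n)$. This cost bound holds even if $\hat x$ lies outside the set. By strong convexity and Markov's inequality, the output is within $\varrho/6$ of $\hat x$ with probability at least $3/4$.

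Repeat this $O(\log(1/\zeta))$ times. Select an output that is within $\varrho/3$ of more than half of the outputs, or any output if there is none. With probability at least $1-\zeta$, more than half of the outputs are within $\varrho/6$ of $\hat x$, and then the selected point is within $\varrho/2$ of $\hat x$.

Starting from $\varrho=D$, we perform $j$ such halvings and then one projected gradient step. If all halvings succeed, (9) shows that we have minimized $P_y$ to error $4^{-j}LD^2$.

We now use Schmidt et al. (2011, Proposition 2), with zero smooth part. Let $y_0=x_0\in X$ and $y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1})$. If each $x_k$ minimizes $P_{y_{k-1}}$ over $X$ to error $\epsilon'$, their result implies

$$\Delta(x_k)\le\frac{2\lambda}{(k+1)^2}\Big(D+5k^2\sqrt{\epsilon'/\lambda}\Big)^2.$$

Taking $k=\lceil4n^{-1/4}\sqrt\kappa\rceil$ and $\epsilon'=\lambda D^2/(25k^4)$ gives $\Delta(x_k)\le\epsilon/2$. This requires $j=O(\log(n\kappa))$.

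With $\zeta=1/(jk\kappa)$, the total failure probability is at most $1/\kappa$. By (9), a final projected gradient step does not increase $f$, and it always leaves an error of at most $LD^2/2$. The expected error is therefore at most $\epsilon$. The expected cost is $O(k\,n^{1+1/(2q)}\log^3(n\kappa))$, as claimed. ∎

## D Proof of Theorem 3

Fix a $C^2$ function $\phi$ that vanishes on $(-\infty,4]$, and whose second derivative takes values in $[0,1]$, is supported on $[4,5]$, and is not identically zero. Then $\phi$ is convex, $0\le\phi'\le1$ and $\phi(6)>0$. For $z\in\mathbb R^k$, define

$$\Phi(z)=\sum_{j=1}^k\phi(z_{j-1}-z_j),\qquad z_0:=7k.$$

Its minimum is $0$, attained at $(7k,\dots,7k)$, which has norm $7k^{3/2}$. By Jensen's inequality,

$$|z_k|<1\quad\Longrightarrow\quad\Phi(z)\ge k\phi(6).\tag{10}$$

Let $O_p=\{z:|z_j|<1\text{ for all }j>p\}$. We call a decomposition $\Phi=h_0+h_1+\dots+h_k$ into $C^2$ functions a *chain* if, for each $0\le p<k$, the following hold on $O_p$:

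- $h_0,\dots,h_p$ depend only on $z_1,\dots,z_p$;
- $h_{p+1}$ depends only on $z_1,\dots,z_{p+1}$;
- $h_j=0$ for $j>p+1$.

The chain has *(H)-constant* $\Lambda$ if $\sum_j\|\nabla^2h_j(z)\|_{\rm op}\le\Lambda$ for all $z$. It has *(M)-constant* $\Lambda$ if $\sum_j\|\nabla^2h_j(z)u\|\le\Lambda\|u\|$ for all $z,u$.

**Proposition 2.** *Suppose that a chain has constant $\Lambda$ and that $\epsilon\le\phi(6)LD^2/(400\Lambda k^2)$. Then solving all problems with convex $f$ under the corresponding condition costs at least $nk/128$. If every $h_j$ is convex, the bound holds for problems with convex components.*

*Proof.* Let $U=[u_1,\dots,u_k]$ be a uniformly random orthonormal frame in $\mathbb R^d$. Independently, let $o_1,\dots,o_k$ be independent and uniform in $[n]$. On the ball of radius $7k^{3/2}$, consider

$$\tilde f_i(x)=h_0(U^\top x)+n\sum_{j:\,o_j=i}h_j(U^\top x).$$

Their average is $\Phi(U^\top x)$. By the triangle inequality, they satisfy the corresponding condition with constant $\Lambda$.

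With $\theta=D/(14k^{3/2})$, the functions $f_i(x)=(L\theta^2/\Lambda)\tilde f_i(x/\theta)$ have constant $L$, and the rescaled ball has diameter $D$. The gap in (10) becomes $\phi(6)LD^2/(196\Lambda k^2)>2\epsilon$. We argue in the unscaled coordinates.

Suppose that an algorithm has cost below $nk/128$, and let $B=\lfloor nk/32\rfloor$. By Markov's inequality, it makes more than $B$ queries with probability at most $1/4$.

*A simulated oracle.* Run the algorithm, with the same random seed and for at most $B$ queries, against an oracle that keeps a level $p$, initially $0$. On a query $(i,x)$, this oracle first increases $p$ by one if $p<k$ and $i=o_{p+1}$. It then returns the value and gradient of

$$x\mapsto\Big(h_0+n\sum_{j\le p:\,o_j=i}h_j\Big)\big(\langle u_1,x\rangle,\dots,\langle u_p,x\rangle,0,\dots,0\big).$$

Call a query or an output $x$ *safe* if $U^\top x\in O_p$, where $p$ is the level when $x$ is produced. The set $O_p$ is open, so the chain property implies that safe queries receive their true answers.

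*Safety.* Fix the seed and the $o_j$. The event that a given query is produced at level $p$, and its position on that event, depend only on $u_1,\dots,u_p$. The same holds for the output. Given these vectors, each later $u_j$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, $|\langle u_j,x\rangle|\ge1$ has probability at most $49k^3/(d-k)$. For $d\ge k+392k^4(B+1)$, all queries and the output are therefore safe with probability at least $7/8$.

*Progress.* Now fix the seed and $U$. Let $Y_j$ be the number of queries taken to move from level $j-1$ to level $j$, with $Y_j=\infty$ if this does not happen. Given $o_1,\dots,o_{j-1}$, the algorithm tries a fixed sequence of indices until it hits $o_j$. Hence $\Pr(Y_j\le n/16)\le1/16$.

Reaching level $k$ within $B$ queries requires $Y_j\le n/16$ for at least $k/2$ values of $j$. By Markov's inequality, this has probability at most $1/8$.

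Thus, with probability at least $1/2$, the real run stops within $B$ queries, agrees with the simulation, and has a safe output at a level below $k$. By (10), its error then exceeds $2\epsilon$. The expected error therefore exceeds $\epsilon$ on some instance. ∎

To prove Theorem 3, take $h_0=0$ and $h_j(z)=\phi(z_{j-1}-z_j)$. These functions are convex and form a chain. Its (H)-constant is $2k$. With the convention $u_0=0$,

$$\sum_j\|\nabla^2h_j(z)u\|\le\sqrt2\sum_j|u_{j-1}-u_j|\le3\sqrt k\,\|u\|,$$

so its (M)-constant is $3\sqrt k$.

In both cases $\Lambda k^2\le3k^q$. Proposition 2 applies with $k=\lfloor(\phi(6)\kappa/1200)^{1/q}\rfloor$, which is $\Omega(\kappa^{1/q})$ once $\kappa\ge1200/\phi(6)$. ∎

## E Helper Lemmas

We keep the assumptions and notation of Lemma 1.

**Lemma 2.** *Let $x,y\in X$, and let $e_1,\dots,e_n$ satisfy $\frac1n\sum_ie_i^\top\nabla^2f_i(u)e_i\le Q$ for all $u\in[x,y]$. Then*

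$$\frac1n\sum_i\langle\nabla f_i(x)-\nabla f_i(y),e_i\rangle\le\sqrt{\ell Q\,(\Delta(x)+\Delta(y)+\delta)}.$$

*Proof.* Let $u_s=y+s(x-y)$ and $\varphi(s)=f(u_s)$. Each $\nabla^2f_i(u_s)$ is positive semidefinite, so the Cauchy–Schwarz inequality bounds the left-hand side by

$$\int_0^1\frac1n\sum_ie_i^\top\nabla^2f_i(u_s)(x-y)\,ds\le\sqrt Q\int_0^1\sqrt{\varphi''(s)}\,ds.$$

Integration by parts gives

$$\int_0^1s(1-s)\varphi''(s)\,ds=\varphi(0)+\varphi(1)-2\int_0^1\varphi(s)\,ds\le\Delta(x)+\Delta(y).$$

Put $\alpha=1/\sqrt m$, so that $\alpha\varphi''\le\alpha LD^2=\delta$. A second use of Cauchy–Schwarz yields

$$\Big(\int_0^1\sqrt{\varphi''(s)}\,ds\Big)^2\le\big(\Delta(x)+\Delta(y)+\delta\big)\int_0^1\frac{ds}{s(1-s)+\alpha}.$$

The last integral is at most $2\int_0^{1/2}(s/2+\alpha)^{-1}ds=4\ln(1+\sqrt m/4)\le\ell$. ∎

**Lemma 3.** *Let $z_1,\dots,z_T$ have norm at most $r$. Let $I_i\subseteq[T]$ satisfy $|I_i|\le\omega T$, and set $e_i=\frac1T\sum_{t\in I_i}z_t$. Then, for every $u$,*

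$$\frac1n\sum_ie_i^\top\nabla^2f_i(u)e_i\le\sqrt3\,Lr^2\omega^{q-1}.$$

*Proof.* We have $\|e_i\|\le\omega r$, which proves the claim under (H). Under (M), write $A_i=\nabla^2f_i(u)$. By Cauchy–Schwarz,

$$e_i^\top A_ie_i\le\frac{\omega r}T\sum_{t\in I_i}\|A_iz_t\|\le\omega^{3/2}r\Big(\frac1T\sum_{t=1}^T\|A_iz_t\|^2\Big)^{1/2}.$$

We now use the standard Khintchine argument. Let $\xi=T^{-1/2}\sum_t\sigma_tz_t$, with independent uniform signs $\sigma_t$, and let $Z_i=\|A_i\xi\|$. The expression in parentheses equals $\mathbb EZ_i^2$.

Expanding the fourth power gives $\mathbb EZ_i^4\le3(\mathbb EZ_i^2)^2$. Hölder's inequality, $\mathbb EZ_i^2\le(\mathbb EZ_i)^{2/3}(\mathbb EZ_i^4)^{1/3}$, then implies $(\mathbb EZ_i^2)^{1/2}\le\sqrt3\,\mathbb EZ_i$.

The vector $\xi$ is the same for all $i$, so (M) gives $\frac1n\sum_i\mathbb EZ_i\le L\,\mathbb E\|\xi\|\le Lr$. ∎

**Lemma 4.** *In Algorithm 1, let $T_i=|\{t:i\in W_t\}|$ and $\omega=\max_iT_i/T$. Then $\mathbb E\omega^2\le(\ell/K)^2$.*

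*Proof.* Let $J_i$ be the number of audits at steps with $i\in W_t$. Before each such audit, $G_i<\|v_{i,t}\|\le nLr$, and the audit at least doubles $G_i$. Since $G_i$ starts at $Lr$ and never decreases, $2^{J_i}\le2n$.

Consider $e^{T_i/(2m)}2^{-J_i}$, with both counts taken up to time $t$. It is unchanged when $i\notin W_t$. When $i\in W_t$, it is multiplied in conditional expectation by

$$e^{1/(2m)}\Big(1-\frac1{2m}\Big)\le1.$$

It is therefore a supermartingale, and $\mathbb Ee^{T_i/(2m)}\le2n$.

For $Y=\max_iT_i/(2m)$, Markov's inequality and a union bound give $\Pr(Y>\ln(2n^2)+s)\le e^{-s}$. Hence $(\mathbb EY^2)^{1/2}\le\ln(2n^2)+\sqrt2\le2\ln(3n)$. The claim follows from $\omega=2Y/K$. ∎

## F Counter-example for non-convex components

We prove Proposition 1 by splitting the same convex function $\Phi$ differently. Let $\psi(t)=\max\{|t|-1,0\}^3$. Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. For $1\le j\le k$, define

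$$a_j(z)=\phi(z_{j-1}-z_j)-\phi(z_{j-1}),\qquad s_j(z)=\sum_{l\ge j}\psi(z_l),\qquad h_j=a_j\,\chi(s_j).$$

Set $h_0=\Phi-\sum_{j=1}^kh_j$.

*The chain property.* On $O_p$, we have $\psi(z_l)=0$ for all $l>p$. Thus $h_1,\dots,h_p$ depend only on $z_1,\dots,z_p$. Also $h_{p+1}=a_{p+1}$, and $h_j=0$ for $j>p+1$. It follows that

$$h_0(z)=\sum_{j=1}^p\big[\phi(z_{j-1}-z_j)-h_j(z)\big]+\phi(z_p),$$

which depends only on $z_1,\dots,z_p$.

*Disjoint supports.* Suppose that $j\ge1$ and $h_j(z)\ne0$. Then $s_j(z)<1/2$, so $|z_j|<2$. The condition $a_j(z)\ne0$ then forces $z_{j-1}>2$. Hence $h_j$ is supported in the closed set

$$C_j=\{z:s_j(z)\le1/2,\ z_{j-1}\ge2\}.$$

These sets are disjoint, because $z\in C_{j'}$ with $j'>j$ implies $s_j(z)\ge\psi(z_{j'-1})\ge1$.

*Curvature.* On $C_j$, the bounds $0\le\phi',\phi''\le1$ give

$$|a_j|\le2,\qquad\|\nabla a_j\|\le\sqrt2,\qquad\|\nabla^2a_j\|_{\rm op}\le3.$$

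On the same set, $\|\nabla s_j\|^2\le9s_j\le9/2$ and $\|\nabla^2s_j\|_{\rm op}\le6$. By the product and chain rules, $\|\nabla^2h_j\|_{\rm op}\le C$ for an absolute constant $C$.

At each point, at most one of $\nabla^2h_1,\dots,\nabla^2h_k$ is non-zero, and $\|\nabla^2\Phi\|_{\rm op}\le4$. The chain therefore has (H)-constant $\Lambda=4+2C$, independent of $k$. Proposition 2, with $k=\lfloor(\phi(6)\kappa/(400\Lambda))^{1/2}\rfloor$, gives the lower bound $\Omega(n\sqrt\kappa)$. ∎
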